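# A Short Proof of the Parabolic Second-Order Directional Differentiability Theorem for Circular Cone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A real function $f$ induces a vector-valued function through the spectral decomposition associated with a circular cone. Zhou, Tang and Chen proved that this function is parabolic second-order directionally differentiable in the Hadamard sense at a point if and only if $f$ is so at both spectral values of the point, and they computed the derivative. We give a short proof of the whole theorem. An exact identity with frozen spectral vectors reduces the sufficiency to one product of expansions, which yields all three derivative formulas. A translation along the axis of the cone gives the necessity. The proof uses only the definitions and Taylor's formula.

**Keywords** Parabolic second-order derivative · Circular cone · Spectral decomposition

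**Mathematics Subject Classification** 90C30 · 49J52 · 46G05

## 1 Introduction

Parabolic second-order derivatives go back to Ben-Tal and Zowe [1] and are a standard tool for optimality conditions over nonpolyhedral sets [2]. This paper concerns such derivatives for circular cone functions, which are built from a real function $f$ and the spectral decomposition found in [3]. The first-order properties inherited from $f$ were studied in [4] for second-order cones and in [5,6] for circular cones. At second order, symmetric matrix-valued functions were treated in [7]. The circular cone case is the main theorem of Zhou, Tang and Chen [8, Theorem 3.3], who used it to derive the second-order tangent set of the cone. It was later quoted in [9, Lemma 3.1] and applied to the second-order cone complementarity set.

The only earlier proof that we know is the one in [8]. It takes the first-order derivative formulas as known and computes the second-order limit separately in four cases, two of them component by component. Two further cases give the converse. Here we prove the same theorem, with the same hypotheses and formulas, by freezing the spectral vectors. The error made by freezing them is exactly the product of the gap between two values of $f$ and the displacement of a unit vector, up to a constant. Each order of accuracy that is lost in the second factor is matched by an order of vanishing in the first. Hence one multiplication gives both derivatives, and no first-order theorem is needed.

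Several ingredients are not new. The Taylor expansions in Lemma 3.1 also occur in [8], as does the use of the axial direction for the converse at points on the axis. Dividing a curve by the lowest power of its parameter is a classical device in eigenvalue perturbation theory; see, e.g., [10]. Splitting off a term with frozen spectral data is familiar from the first-order theory of spectral operators; compare [11]. Our contribution is the shorter route through the identities (2) and (3) below.

## 2 Preliminaries

Let $n\ge2$ and $0<\theta<\pi/2$. Write $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$ and $e:=(1,0)$. The circular cone is $\mathcal L_\theta:=\{x:\|x\|\cos\theta\le x_1\}$. Set

$$
c_1:=-\cot\theta,\qquad c_2:=\tan\theta,\qquad \kappa:=\sin\theta\cos\theta=\frac1{\tan\theta+\cot\theta}.
$$

The spectral values and spectral vectors of $x$ are

$$
\lambda_i(x):=x_1+c_i\|x_2\|,\qquad u_x^{(1)}:=(\sin^2\theta,\,-\kappa\bar x_2),\qquad u_x^{(2)}:=(\cos^2\theta,\,\kappa\bar x_2),
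$$

where $\bar x_2:=x_2/\|x_2\|$ for $x_2\neq0$, and $\bar x_2$ is an arbitrary unit vector otherwise. The two spectral vectors are nonzero and orthogonal, and their sum is $e$. The circular cone function of $f:\mathbb R\to\mathbb R$ is

$$
f^{\mathcal L_\theta}(x):=\sum_{i=1}^2 f(\lambda_i(x))\,u_x^{(i)}. \tag{1}
$$

For $x_2=0$ it equals $f(x_1)e$, whichever unit vector is chosen.

We record two identities. First, since $u_z^{(i)}-u_p^{(i)}=(-1)^i\kappa\,(0,\bar z_2-\bar p_2)$, all $z,p\in\mathbb R^n$ satisfy

$$
f^{\mathcal L_\theta}(z)=\sum_{i=1}^2 f(\lambda_i(z))\,u_p^{(i)}+\kappa\big[f(\lambda_2(z))-f(\lambda_1(z))\big]\,(0,\bar z_2-\bar p_2). \tag{2}
$$

Second, adding $se$ to $x$ adds $s$ to both spectral values and preserves the spectral vectors. By orthogonality, for $s\in\mathbb R$ and $i=1,2$,

$$
f(\lambda_i(x)+s)=\ell_i\big(f^{\mathcal L_\theta}(x+se)\big),\qquad\text{where }\ \ell_i(y):=\frac{\langle y,u_x^{(i)}\rangle}{\|u_x^{(i)}\|^2}. \tag{3}
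$$

A map $\psi$ between Euclidean spaces is *parabolic second-order directionally differentiable at $x$ in the Hadamard sense* if both limits

$$
\psi'(x;d):=\lim_{t\downarrow0}\frac{\psi(x+td)-\psi(x)}{t},
$$

$$
\psi''(x;d,w):=\lim_{\substack{t\downarrow0\\ w'\to w}}\frac{\psi(x+td+\frac12t^2w')-\psi(x)-t\psi'(x;d)}{\frac12t^2}
$$

exist for all $d$ and $w$. As usual, $w'=w$ is allowed. An error $o(t^2)$ in the argument can be absorbed into $w'$, so such a map satisfies

$$
\psi\big(x+td+\tfrac12t^2w+o(t^2)\big)=\psi(x)+t\psi'(x;d)+\tfrac12t^2\psi''(x;d,w)+o(t^2). \tag{4}
$$

Finally, let $\Phi(y):=y/\|y\|$ for $0\ne y\in\mathbb R^{n-1}$, and let $\widetilde\Phi(x):=(1,\Phi(x_2))$ for $x_2\ne0$. The symbols $\mathcal J$ and $\mathcal J^2$ denote first and second derivatives. All we need about $\Phi$ is that it is smooth and is the gradient of the norm.

## 3 Second-Order Directional Derivative

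Given $x,d,w\in\mathbb R^n$, put

$$
z:=x+td+\tfrac12t^2w'.
$$

Throughout this section, $o$ and $O$ refer to the joint limit $t\downarrow0$, $w'\to w$. We begin with the length and direction of $z_2$, which do not involve $f$.

**Lemma 3.1** *We have*

$$
\|z_2\|=\|x_2\|+tr_1+\tfrac12t^2r_2+o(t^2),\qquad (0,\bar z_2-\bar p_2)=tv_1+\tfrac12t^2v_2+\varepsilon, \tag{5}
$$

*where the vector $p$, the coefficients and the size of the remainder $\varepsilon$ are as follows.*

| | (a) $x_2=0,\ d_2=0$ | (b) $x_2=0,\ d_2\ne0$ | (c) $x_2\neq0$ |
|---|---|---|---|
| $p$ | $w$ | $d$ | $x$ |
| $r_1$ | $0$ | $\lVert d_2\rVert$ | $\bar x_2^Td_2$ |
| $r_2$ | $\lVert w_2\rVert$ | $\bar d_2^Tw_2$ | $\bar x_2^Tw_2+d_2^T\mathcal J\Phi(x_2)d_2$ |
| $v_1$ | $0$ | $\frac12\mathcal J\widetilde\Phi(d)w$ | $\mathcal J\widetilde\Phi(x)d$ |
| $v_2$ | $0$ | $0$ | $\mathcal J\widetilde\Phi(x)w+\mathcal J^2\widetilde\Phi(x)(d,d)$ |
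| $\varepsilon$ | $O(1)$, and $o(1)$ if $w_2\ne0$ | $o(t)$ | $o(t^2)$ |

*Proof* In (a), $z_2=\frac12t^2w_2'$ and $\|w_2'\|\to\|w_2\|$. The unit vector $\bar z_2$ is bounded, and it tends to $\bar w_2$ if $w_2\ne0$.

In (b), $z_2=ty$ with $y=d_2+\frac12tw_2+o(t)$. Thus $\|z_2\|=t\|y\|$ and $\bar z_2=\Phi(y)$, and we apply the first-order Taylor formula at $d_2$ to the norm and to $\Phi$.

In (c), we apply the second-order Taylor formula at $x_2$ to the same two maps, with increment $td_2+\frac12t^2w_2+o(t^2)$. □

We can now prove the theorem of Zhou, Tang and Chen [8, Theorem 3.3].

**Theorem 3.1** *Let $f:\mathbb R\to\mathbb R$ be any function and let $x\in\mathbb R^n$. The map $f^{\mathcal L_\theta}$ is parabolic second-order directionally differentiable at $x$ in the Hadamard sense if and only if $f$ has the same property at $\lambda_1(x)$ and $\lambda_2(x)$. In that case, the following formulas hold for $d,w\in\mathbb R^n$.*

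*(a) For $x_2=0$ and $d_2=0$,*

$$
(f^{\mathcal L_\theta})''(x;d,w)=\sum_{i=1}^2 f''\big(x_1;d_1,\,w_1+c_i\|w_2\|\big)\,u_w^{(i)}.
$$

*(b) For $x_2=0$ and $d_2\ne0$,*

$$
\begin{aligned}
(f^{\mathcal L_\theta})''(x;d,w)={}&\sum_{i=1}^2 f''\big(x_1;d_1+c_i\|d_2\|,\,w_1+c_i\bar d_2^Tw_2\big)\,u_d^{(i)}\\
&+\kappa\big[f'(x_1;d_1+c_2\|d_2\|)-f'(x_1;d_1+c_1\|d_2\|)\big]\mathcal J\widetilde\Phi(d)w.
\end{aligned}
$$

*(c) For $x_2\ne0$,*

$$
\begin{aligned}
(f^{\mathcal L_\theta})''(x;d,w)={}&\sum_{i=1}^2 f''\Big(\lambda_i(x);d_1+c_i\bar x_2^Td_2,\,w_1+c_i\big[\bar x_2^Tw_2+d_2^T\mathcal J\Phi(x_2)d_2\big]\Big)u_x^{(i)}\\
&+2\kappa\,\Gamma_1\mathcal J\widetilde\Phi(x)d+\kappa\,\Gamma_2\big[\mathcal J\widetilde\Phi(x)w+\mathcal J^2\widetilde\Phi(x)(d,d)\big],
\end{aligned}
$$

*where*

$$
\begin{aligned}
\Gamma_1&:=f'\big(\lambda_2(x);d_1+c_2\bar x_2^Td_2\big)-f'\big(\lambda_1(x);d_1+c_1\bar x_2^Td_2\big),\\
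\Gamma_2&:=f(\lambda_2(x))-f(\lambda_1(x)).
\end{aligned}
$$

*Proof* "$\Leftarrow$" Fix $d,w$ and use the notation of Lemma 3.1. Since $\lambda_i(z)=z_1+c_i\|z_2\|$, it follows from (4) and (5) that

$$
f(\lambda_i(z))=f(\lambda_i(x))+t\alpha_i+\tfrac12t^2\beta_i+o(t^2), \tag{6}
$$

where

$$
\alpha_i:=f'\big(\lambda_i(x);d_1+c_ir_1\big),\qquad \beta_i:=f''\big(\lambda_i(x);d_1+c_ir_1,\,w_1+c_ir_2\big).
$$

Hence the gap $g:=f(\lambda_2(z))-f(\lambda_1(z))$ equals $g_0+tg_1+\frac12t^2g_2+o(t^2)$, with

$$
g_0:=f(\lambda_2(x))-f(\lambda_1(x)),\qquad g_1:=\alpha_2-\alpha_1,\qquad g_2:=\beta_2-\beta_1.
$$

The key point is that $g\varepsilon=o(t^2)$. Indeed, $g=O(1)$ always. If $x_2=0$, then $\lambda_1(x)=\lambda_2(x)$, so $g_0=0$ and $g=O(t)$. If also $d_2=0$, then $r_1=0$, so $g_1=0$ and $g=O(t^2)$. If also $w_2=0$, then $r_2=0$, so $g_2=0$ and $g=o(t^2)$. Multiplying by the last row of the table proves the claim.

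Therefore

$$
g\cdot(0,\bar z_2-\bar p_2)=t\,g_0v_1+\tfrac12t^2(2g_1v_1+g_0v_2)+o(t^2).
$$

We insert this and (6) into (2). The constant term $\sum_i f(\lambda_i(x))u_p^{(i)}$ is $f^{\mathcal L_\theta}(x)$, because $p=x$ or $x_2=0$. Thus

$$
f^{\mathcal L_\theta}(z)=f^{\mathcal L_\theta}(x)+tA+\tfrac12t^2B+o(t^2), \tag{7}
$$

where

$$
A:=\sum_{i=1}^2\alpha_iu_p^{(i)}+\kappa g_0v_1,\qquad B:=\sum_{i=1}^2\beta_iu_p^{(i)}+\kappa(2g_1v_1+g_0v_2). \tag{8}
$$

The vector $A$ does not depend on $w$. It is $f'(x_1;d_1)e$ in (a) and $\sum_i\alpha_iu_d^{(i)}$ in (b), and none of its terms involves $w$ in (c). Taking $w'=w=0$ in (7) shows that $(f^{\mathcal L_\theta})'(x;d)$ exists and equals $A$. For general $w$, (7) then says that $(f^{\mathcal L_\theta})''(x;d,w)$ exists in the Hadamard sense and equals $B$. Substituting the three columns of the table into $B$ gives formulas (a), (b) and (c), with $g_1=\Gamma_1$ and $g_0=\Gamma_2$ in (c).

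"$\Rightarrow$" Let $a,b\in\mathbb R$ and $i\in\{1,2\}$. Apply (3), first with $s=ta$ and then with $s=ta+\frac12t^2b'$, where $b'\to b$. Since $\ell_i$ is a fixed linear functional, both required limits exist, and

$$
f'(\lambda_i(x);a)=\ell_i\big((f^{\mathcal L_\theta})'(x;ae)\big),\qquad f''(\lambda_i(x);a,b)=\ell_i\big((f^{\mathcal L_\theta})''(x;ae,be)\big).
$$

□

## 4 Conclusions

We have proved [8, Theorem 3.3] for every angle $0<\theta<\pi/2$ and every dimension $n\ge2$, without assuming that $f$ is Lipschitz or continuous on a neighborhood of the spectral values. The three formulas of the theorem are instances of the single expression $B$ in (8), and the first-order derivative comes out of the same expansion.

Identity (2) removes the longest computations of [8]. The two components of the derivative are never computed separately and reassembled. When $x_2=0$ and $d_2\ne0$, the second-order expansion of $\Phi$ is unnecessary, and the terms containing $f(x_1)\mathcal J\Phi(d_2)$ and $f(x_1)\mathcal J^2\Phi(d_2)$, which are computed and then cancelled in [8], do not arise. When $x_2=d_2=w_2=0$, boundedness of the spectral vectors suffices, so no limit of them has to be extracted. Finally, identity (3) gives the converse for both spectral values at once, whether or not they coincide.
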